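\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[subsection]
\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{corollary}{Corollary}[subsection]
\newtheorem{lemma}{Lemma}[subsection]
\newtheorem{example}{Example}[subsection]
\newtheorem{remark}{Remark}[subsection]
\newtheorem{proposition}{Proposition}[subsection]

\newcommand{\supp}{\mathrm{supp}}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\nz}{\mathrm{nz}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}

\title{Support Recovery in One-bit Compressed Sensing\\ with Arbitrary Supports and Random Amplitudes}
\author{Claude}
\date{Autonomous unpublished manuscript}

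\begin{document}
\maketitle

\begin{abstract}
In one-bit compressed sensing (1bCS), a $k$-sparse signal $x\in\R^n$ is observed through $y=\sgn(Ax)$, where $A\in\R^{m\times n}$. Up to logarithmic factors, a fixed matrix needs $k^2$ rows to identify the support of every signal, and $k$ rows if the support is random and the nonzero values are arbitrary. We ask what happens when the roles are exchanged, so that the support is the worst one for the matrix and the nonzero values are random. In this model, schemes that only test whether measurements vanish still need $\Omega(k^2)$ rows.

We show that the answer for sign measurements is $\widetilde\Theta(k^{3/2})$. More generally, for Gaussian amplitudes and $k\le m\le k^2/100$, the optimal expected number of misclassified coordinates is $\widetilde\Theta(k^3/m^2)$ when $n\ge k^2$. We give (i) a scheme with $m=O(k^{3/2}\Delta^{-1/2}\log^4n)$ measurements, decoding time $O(m)$, no false positives, and at most $\Delta$ expected false negatives, for all centered log-concave amplitudes of equal variance, and (ii) a lower bound for every real matrix and every decoder that matches it up to logarithmic factors. The scheme uses near-cancellations between amplitudes. The lower bound combines spread measures with an argument from locally decodable codes.
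\end{abstract}

\section{Introduction}\label{sec:intro}

One-bit compressed sensing~\cite{BB08} keeps only the signs $y=\sgn(Ax)$ of linear measurements of a sparse vector. A basic task is to find $\supp(x)$ from these bits. For general signals, the known bounds follow those of nonadaptive group testing. A matrix that works for all $k$-sparse signals needs $\Omega(k^2\log n/\log k)$ rows, and $O(k^2\log n)$ suffice~\cite{ABK17}. If an $\epsilon$ fraction of errors is allowed, the answer is $\widetilde\Theta(k/\epsilon)$~\cite{MMP22}. If the matrix is drawn after the signal is fixed, $O(k\log n)$ rows suffice~\cite{HB11}.

Li and Mazumdar~\cite{LM25} nearly attain each of these bounds with sublinear-time decoders. Two features of their work lead to our question. First, their probabilistic scheme assumes a random support but assumes nothing about the amplitudes, and it spends extra rows to exclude cancellations, which they call accidental zeros. Second, all their schemes discard the signs and record only whether each measurement is zero. In their settings this costs at most logarithmic factors.

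It is at least as natural to place the randomness on the other side. A sensing matrix is often fixed once. The set of active users or occupied frequencies may be highly structured, or may even depend on the matrix, while the amplitudes come from a random effect such as fading. \emph{How many measurements does one matrix need in order to recover every support when the amplitudes are random, and do the signs help?}

We answer both questions up to logarithmic factors. The signs save a factor of $\sqrt k$ over zero tests, and no matrix saves more.

\subsection{Basic Notations}
We write $[n]=\{1,\dots,n\}$, and $\log$ has base $2$. Row $\rho$ and column $j$ of $A$ are $A^\rho$ and $A_j$, and $A_P$ consists of the columns in $P$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We set $\sgn(a)=1$ for $a\ge0$ and $\sgn(a)=-1$ otherwise, and $\nz(a)$ is the indicator of $a\neq0$. Measuring a row and its negative tells us whether its value is positive, negative or zero. All constants are absolute, and a tilde hides factors polylogarithmic in $n$.

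\subsection{Support Recovery with Random Amplitudes}\label{sec:model}

Let $T\subseteq[n]$ with $|T|\le k$. A \emph{random signal on $T$} vanishes outside $T$ and has independent coordinates on $T$. It is \emph{Gaussian} if these are $\mathcal N(0,1)$. It is \emph{log-concave} if each has a log-concave density with mean $0$ and variance $1$, such as a Gaussian, Laplace or uniform density. The densities may differ and need not be known. Since signs are scale invariant, the common variance is immaterial.

A \emph{scheme} is a fixed matrix $A$ together with a decoder mapping $y=\sgn(Ax)$ to a set $S$. Its \emph{failure probability} and \emph{expected error} are
\[
\max_{|T|\le k}\Pr\nolimits_T(S\ne T)
\qquad\text{and}\qquad
\max_{|T|\le k}\E_T\,|S\triangle T|.
\]
Thus $T$ is chosen with knowledge of $A$, and the amplitudes are drawn afterwards. Accidental zeros now have probability zero. For zero tests this brings no gain.

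\begin{proposition}\label{prop:nz}
A scheme that decodes from $\nz(Ax)$ with failure probability less than $1/2$ has $m\ge\min\{n,\binom{k+1}2\}$.
\end{proposition}
\begin{proof}
Almost surely, $\nz(Ax)$ is the Boolean OR of the columns of $\nz(A)$ indexed by $T$. Distinct supports must therefore have distinct ORs, so $\nz(A)$ is $(k-1)$-disjunct. The claim is then Bassalygo's bound for disjunct matrices (see~\cite{DH00}).
\end{proof}

We are not aware of earlier work on this model for 1bCS. The closest results concern signals of bounded \emph{dynamic range} $R$, the ratio of the largest to the smallest nonzero magnitude. Bansal et al.~\cite{BBCS22} deduce from~\cite{JLBB13} that $O(Rk^{3/2}\log n)$ measurements suffice for exact recovery of such signals, and prove a nearly matching lower bound for i.i.d.\ Gaussian matrices. Matsumoto, Mazumdar and Pal~\cite{MMP22} obtain $\epsilon$-approximate recovery from $O(Rk\epsilon^{-1/2}\log(nR))$ measurements. A Gaussian signal on $k$ coordinates typically has $R=\Omega(k)$, so here these bounds are weaker than the universal ones. The difficulty in our model lies in the few very small amplitudes that a bounded dynamic range excludes.

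Table~\ref{tab:comparison} summarizes our results.

\begin{table}[H]
\centering
\small
\begin{tabular}{@{}lllll@{}}
\toprule
Support & Amplitudes & Lower bound & Upper bound & Reference\\
\midrule
\multicolumn{5}{c}{\textbf{Exact recovery}}\\
\midrule
Arbitrary & Arbitrary & $\Omega(k^2\log n/\log k)$ & $O(k^2\log n)$ & \cite{ABK17}\\
Random & Arbitrary & $\Omega(k\log(n/k))$ & $O(k\log k\log n)$ & \cite{LM25}\\
Arbitrary & Gaussian, $\nz$ only & $\Omega(k^2)$ & $O(k^2\log n)$ & Proposition~\ref{prop:nz}, \cite{ABK17}\\
Arbitrary & Gaussian & $\Omega(k^{3/2}/\log^{5/4}k)$ & $O(k^{3/2}\log^4n)$ & Theorems~\ref{thm:upper}, \ref{thm:lower}\\
\midrule
\multicolumn{5}{c}{\textbf{Recovery with $O(\epsilon k)$ errors}}\\
\midrule
Arbitrary & Arbitrary & $\widetilde\Omega(k\epsilon^{-1})$ & $O(k\epsilon^{-1}\log(n/k))$ & \cite{MMP22}\\
Arbitrary & Gaussian & $\Omega(k\epsilon^{-1/2}/\log^{5/4}k)$ & $O(k\epsilon^{-1/2}\log^4n)$ & Theorems~\ref{thm:upper}, \ref{thm:lower}\\
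\bottomrule
\end{tabular}
\caption{Number of measurements, for $n\ge k^2$ and $1/k\le\epsilon\le1/\log^3k$. For Gaussian amplitudes, exact recovery has a constant failure probability, and errors are counted in expectation. Both new upper bounds have decoding time $O(m)$.}
\label{tab:comparison}
\end{table}

\paragraph{Organization.} Section~\ref{sec:upper} constructs the scheme (Theorem~\ref{thm:upper}). Section~\ref{sec:lower} proves the lower bound (Theorem~\ref{thm:lower}) and can be read independently. Section~\ref{sec:conclusion} concludes.

\section{A scheme for arbitrary supports}\label{sec:upper}

With about $kd$ measurements, group testing settles all but about $k/d$ coordinates. Each unsettled coordinate $i$ shares its $d$ rows with other nonzero coordinates. In some of these rows, the other amplitudes happen to sum to roughly $\pm1/d$. If we know that sum accurately, the sign of the row detects $x_i$ unless $|x_i|$ is about $1/d$ or less. This suggests $k/d^2$ expected errors. The main work is to show that no choice of support can deny us the required accuracy.

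Throughout this section, $n$ is a sufficiently large power of $2$, which we may assume by padding. We fix an integer $d$ with $8\log n\le d\le 9k\log n$, and put
\[
w:=2^{20}k,\qquad \epsilon_0:=\frac{4\log n}{d}\le\frac12,\qquad
\Theta:=\Bigl\{\pm\bigl(1+\tfrac ad\bigr)2^b:\ a,b\in\mathbb Z,\ 0\le a<d,\ |b|\le10\log n\Bigr\}.
\]
The grid $\Theta$ has $O(d\log n)$ points. Consecutive points of the same sign differ by a factor of at most $1+1/d$.

\subsection{Combinatorial hash families}

\begin{definition}
A \emph{hash family} consists of maps $h_r$ for $r\in[d]$ and $g_{\theta,r}$ for $\theta\in\Theta$, $r\in[\log n]$, all from $[n]$ to $[w]$. A \emph{bucket} is the preimage of a point. Let $J\subseteq[n]$.
\begin{itemize}
\item An index $i\in[n]$ is \emph{alone in $J$} under a map if its bucket contains no element of $J\setminus\{i\}$.
\item An index $i\in[n]$ is \emph{covered by $J$} if it fails to be alone in $J$ under at least $d/4$ of the maps $h_r$.
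\item A pair $(j,\theta)\in J\times\Theta$ is \emph{blocked in $J$} if $j$ is alone in $J$ under none of the maps $g_{\theta,r}$.
\end{itemize}
\end{definition}

Property (a) below is a form of the strongly list union-free property of~\cite{MMP22}, which is also used in~\cite{LM25}.

\begin{lemma}\label{lem:hash}
There is a hash family with the following properties.
\begin{enumerate}
\item[(a)] Every $J$ with $|J|\le2k$ covers at most $\epsilon_0|J|$ indices.
\item[(b)] Any two indices share a bucket under at most $\log n$ of the maps $h_r$.
\item[(c)] Every $J$ with $|J|\le2k$ has at most $k$ blocked pairs.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose all hash values independently and uniformly. Fix a set $J'$ with $|J'|\le4k$, one map, and $s$ elements of $J'$. Reveal the values of these elements last, one at a time. If none is alone in $J'$, then at least $s/2$ of them land in an occupied bucket. This has probability at most $2^s(4k/w)^{s/2}=2^{-8s}$. Hence, for any $N$ prescribed pairs of an element of $J'$ and a map, the probability that the element fails to be alone in every pair is at most $2^{-8N}$.

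For (a), let $|J|=s\ge1$ and $v:=\lfloor\epsilon_0s\rfloor+1\le s$. If $J$ covers a set $V$ of size $v$, then at least $dv/4$ pairs in $V\times[d]$ fail in $J\cup V$. A union bound over $J$, $V$ and the set of pairs gives probability at most $n^{2s}2^{dv}2^{-2dv}\le n^{-2s}$. The sum over $s$ is at most $2n^{-2}$.

Property (b) fails with probability at most $n^2\binom d{\log n}w^{-\log n}\le n^2(9e/2^{20})^{\log n}\le n^{-13}$. Since $2k|\Theta|\le n^3$, property (c) fails with probability at most $n^{2k}n^{3k}2^{-8k\log n}=n^{-3k}$. The three bounds sum to less than $1$.
\end{proof}

We fix such a family from now on.

\subsection{Decoding from near-cancellations}\label{sec:cancel}

Signs do not reveal the scale of $x$, so we work with
\[
\gamma:=\sum_{j}x_j,\qquad \xi:=x/\gamma .
\]
The value of the row $\one_B-\theta\one$ at $\xi$ is $\sum_{j\in B}\xi_j-\theta$. This lets us imitate measurements with nonzero thresholds, as used in~\cite{KSW16}, and so confine the individual $\xi_j$ to short intervals.

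\begin{example}
Suppose that only $i,j,j'$ can be nonzero in some bucket, and that other rows show $\xi_j\in[0.50,0.51]$ and $\xi_{j'}\in[-0.48,-0.47]$. If the bucket sum is negative, then $\xi_i\ne0$. This detects every $\xi_i<-0.04$. A zero test on the same bucket almost surely returns $1$, whether or not $i$ is in the support.
\end{example}

A bad support can crowd the buckets of $i$, or can block thresholds of the indices in those buckets. We measure both effects by one quantity.

\begin{definition}\label{def:load}
Suppose $F_0:=d/\log^2n\ge1$, and let $\cC\subseteq[n]$ with $|\cC|\le2k$. For $j\in\cC$, let $f_j$ be the number of pairs $(j,\theta)$ blocked in $\cC$. The \emph{weight} of $j$ is $\omega_j:=F_0$ if $j$ is covered by $\cC$, and $\omega_j:=1+f_j$ otherwise. For $i\in\cC$, put
\[
N_r(i):=\{j\in\cC\setminus\{i\}:h_r(j)=h_r(i)\}.
\]
The \emph{load} of $(i,r)$ is $\sum_{j\in N_r(i)}\omega_j$. The \emph{median load} $F_i$ is the $\lceil d/2\rceil$-th smallest of these $d$ loads.
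\end{definition}

Every load is $0$ or at least $1$. By Lemma~\ref{lem:hash}(a) and (c),
\begin{equation}\label{eq:weight}
\sum_{j\in\cC}\omega_j\le 2k+k+2\epsilon_0kF_0\le4k .
\end{equation}

\begin{lemma}\label{lem:load}
For every $F\ge1$, at most $16\epsilon_0k/F$ indices $i\in\cC$ have $F_i\ge F$. Consequently,
\[
\sum_{i\in\cC}\min\{F_i,F_0\}=O(k\log^2n/d).
\]
\end{lemma}
\begin{proof}
Form $J\subseteq\cC$ by keeping each $j$ independently with probability $\min\{1,2\omega_j/F\}$. Then $\E|J|\le8k/F$ by~\eqref{eq:weight}. Suppose $F_i\ge F$. At least $d/2$ of the sets $N_r(i)$ have load at least $F$, and $J$ misses each of them with probability at most $e^{-2}$. By Markov's inequality, $J$ meets at least half of them with probability at least $1-2e^{-2}>1/2$, and then $J$ covers $i$. By Lemma~\ref{lem:hash}(a), the number of such $i$ is at most $2\epsilon_0\E|J|\le16\epsilon_0k/F$. Integrating over $F$ bounds the sum by $16\epsilon_0k(1+\ln F_0)$.
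\end{proof}

\subsection{The scheme: exact and approximate support recovery}

Algorithm~\ref{alg:matrix} gives the sensing matrix and Algorithm~\ref{alg:decode} the decoder. We view $[n]$ as the leaves of a complete binary tree, and number the nodes of level $l$ by $[2^l]$. The first stage is the standard tree search from sublinear-time group testing~\cite{NPR11,CN20,PS20}. Running times are in the Word-RAM model, with the hash tables stored in advance.

\begin{algorithm}[H]
\caption{Sensing matrix}\label{alg:matrix}
\begin{algorithmic}[1]
\Require $n,k,d$ and the hash family of Lemma~\ref{lem:hash}.
\State For each $l\in[\log n]$, $r\in[d]$ and $z\in[w]$, include a row $(l,r,z)$: the indicator of the leaves whose ancestor $v$ at level $l$ has $h_r(v)=z$. For $l=\log n$, these rows indicate the buckets of $h_r$.
\State Include the row $\one$.
\State For each bucket $B$ of each map $g_{\theta,r}$, include the row $\one_B-\theta\one$.
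\State \Return the matrix $A$ formed by these rows and their negatives.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Decoding algorithm}\label{alg:decode}
\begin{algorithmic}[1]
\Require The sign (positive, negative or zero) of each row of Algorithm~\ref{alg:matrix} at $x$.
\State $\cC\gets\{\text{root}\}$.
\For{$l=1,\dots,\log n$} \Comment{\textbf{First stage:} candidates}
\State Replace $\cC$ by the set of its children $v$ for which all $d$ rows $(l,r,h_r(v))$ have nonzero value.
\State If $|\cC|>2k$, \Return $\varnothing$.
\EndFor
\State If $\gamma=0$, \Return $\varnothing$. Otherwise multiply all signs by that of $\gamma$, obtaining the signs at $\xi$.
\For{$j\in\cC$} \Comment{\textbf{Second stage:} intervals}
\State Compare $\xi_j$ with $0$ using each $h_r$, and with $\theta$ using each $g_{\theta,r}$, under which $j$ is alone in $\cC$.
\State Let $I_j$ be the interval of reals consistent with these comparisons.
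\EndFor
\State $S\gets\varnothing$.
\For{$i\in\cC$ and $r\in[d]$} \Comment{\textbf{Third stage:} certificates}
\State Add $i$ to $S$ if no number in $\sum_{j\in N_r(i)}I_j$ has the sign observed for the $h_r$-bucket of $i$.
\EndFor
\State \Return $S$
\end{algorithmic}
\end{algorithm}

The sum of intervals is the Minkowski sum, and an empty sum is $\{0\}$. The analysis uses two known facts.
\begin{itemize}
\item \emph{Log-concave densities}~\cite[Section~5]{LV07}. A log-concave density $\varphi$ on $\R$ with mean $0$ and variance $1$ satisfies $\varphi(u)\le\min\{1,Ce^{-c|u|}\}$ everywhere and $\varphi\ge c$ on $[-c,c]$. A sum of $b$ independent variables of this kind, divided by $\sqrt b$, is again of this kind.
\item \emph{Finner's inequality}~\cite{Fin92}. If events $E_r$ are determined by independent variables, and each variable is used by at most $\lambda$ events, then $\Pr(\bigcap_rE_r)\le\prod_r\Pr(E_r)^{1/\lambda}$.
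\end{itemize}

\begin{theorem}\label{thm:upper}
For every $0<\Delta\le k$, there is a matrix $A$ (Algorithm~\ref{alg:matrix}) with $O(\log n)$-bit rational entries and
\[
m=O\bigl(\min\{k^{3/2}\Delta^{-1/2}\log^4n,\ k^2\log^3n\}\bigr)
\]
rows, and a decoder (Algorithm~\ref{alg:decode}) with runtime $O(m)$, such that the following holds. For every $T$ with $|T|\le k$ and every log-concave signal on $T$, the output satisfies $S\subseteq T$ almost surely and $\E|T\setminus S|\le\Delta$. In particular, $\Pr(S\ne T)\le\Delta$.
\end{theorem}

\begin{proof}
Take $d:=\min\{\lceil C_0\sqrt{k/\Delta}\,\log^2n\rceil,\ 9k\log n\}$ for a large constant $C_0$. We may assume $T\neq\varnothing$.

\emph{First, we show that there are no false positives.}
Almost surely, every nonempty subset of the amplitudes has nonzero sum. At a given level, let $J$ be the set of ancestors of $T$. All nodes of $J$ survive, and every other survivor is covered by $J$. So there are at most $2k$ survivors. The final set $\cC$ contains $T$ and is determined by $T$. In particular, the weights and loads do not depend on the amplitudes.

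Since $T\subseteq\cC$, all comparisons in the second stage are correct, and $\xi_j\in I_j$. If $x_i=0$, the sum of $\xi$ over the $h_r$-bucket of $i$ lies in $\sum_{j\in N_r(i)}I_j$. Hence $i\notin S$.

\emph{Next, we bound the probability that a given $i\in T$ is missed.}
If some $N_r(i)$ is empty, then $i\in S$. When $d=9k\log n$, we have $2\epsilon_0k<1$, so $\cC$ covers no index and $S=T$. We may therefore assume $d\ge C_0\log^2n$. Put $\beta:=C_1\log^2n/d$, where $C_1$ is a large constant and $C_0$ is large compared with $C_1$. We claim that
\begin{equation}\label{eq:miss}
\Pr(i\notin S)=O\bigl(\beta\min\{F_i,F_0\}+n^{-5}\bigr).
\end{equation}
This is clear if $F_i=0$. It is also clear if $F_i\ge F_0$, because $\beta F_0=C_1$. So let $1\le F_i<F_0$.

Call $r$ \emph{light} if the load of $(i,r)$ is at most $F_i$. There are at least $d/2$ light $r$. For such $r$, no $j\in N_r(i)$ is covered by $\cC$, so $I_j$ determines the sign of $\xi_j$. In particular $I_j=\{0\}$ if $j\notin T$. Put
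\[
B_r:=N_r(i)\cap T,\qquad b_r:=|B_r|\le F_i,\qquad s_r:=\sum_{j\in B_r}x_j .
\]
If $b_r=0$ for a light $r$, then $i\in S$. So assume $b_r\ge1$ for all light $r$. Let $L:=C_2\log n$ for a large constant $C_2$, and let $\alpha:=2F_iL/d=O(1/\log n)$. Call a light $r$ \emph{sensitive} if
\[
\alpha\le|s_r|\le\alpha+\beta\sqrt{b_r}.
\]
We show that four conditions hold with high probability.

(1) \emph{We have $n^{-7}\le|x_j|\le L$ for all $j\in T$, and $|\gamma|\ge n^{-7}$.} This fails with probability $O(n^{-5})$. When it holds, $n^{-9}\le|\xi_j|\le n^9$ for $j\in T$, which is within the range of the grid.

(2) \emph{There are sensitive $r$ with $s_r$ of each sign.} Since $\alpha+\beta\le c$, each light $r$ is sensitive with a prescribed sign with probability at least $c\beta$. By Lemma~\ref{lem:hash}(b), each $x_j$ occurs in at most $\log n$ of the sums $s_r$. Finner's inequality bounds the failure probability by $2(1-c\beta)^{d/(2\log n)}\le n^{-5}$.

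(3) \emph{For every sensitive $r$ with $b_r\ge2$, all $j\in B_r$ are precise.} Here $j$ is \emph{imprecise} if $\xi_j$ lies in a closed interval between consecutive grid points of the same sign, at least one of which is blocked for $j$. There are at most $2f_j$ such intervals.

Fix a light $r$ with $b_r\ge2$ and $j\in B_r$, and condition on the coordinates outside $B_r$. The joint density of $(x_j,s_r)$ at $(u,s)$ is at most $\varphi(u)/\sqrt{b_r-1}$, where $\varphi$ is the density of $x_j$. Fixing $s$ fixes $\gamma$. Imprecision then confines $u$ to at most $2f_j$ intervals of the form $\pm[v,(1+1/d)v]$ with $v>0$. Each has $\varphi$-mass at most $Ce^{-cv}v/d=O(1/d)$. The sensitive values of $s$ have total length $2\beta\sqrt{b_r}$, so
\[
\Pr(r\text{ is sensitive and }j\text{ is imprecise})=O(\beta f_j/d).
\]
Since $\sum_{j\in B_r}f_j\le F_i$, summing over $j$ and $r$ shows that (3) fails with probability $O(\beta F_i)$.

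(4) \emph{We have $|x_i|>\alpha+\beta\sqrt{F_i}$.} This fails with probability at most $2(\alpha+\beta\sqrt{F_i})=O(\beta F_i)$.

Suppose (1)--(4) hold, and choose a sensitive $r$ for which $s_r$ and $x_i$ have opposite signs. By (4), the bucket sum $(x_i+s_r)/\gamma$ has the opposite sign to $s_r/\gamma$. On the other hand, every number in $\sum_{j\in N_r(i)}I_j$ has the sign of $s_r/\gamma$. If $b_r=1$, this is because $I_j$ determines the sign of $\xi_j$. If $b_r\ge2$, each $I_j$ with $j\in B_r$ has length at most $|\xi_j|/d$. The Minkowski sum then contains $s_r/\gamma$ and has length at most $F_iL/(d|\gamma|)<|s_r/\gamma|$. Thus $i\in S$, which proves~\eqref{eq:miss}.

Summing~\eqref{eq:miss} over $i$ and using Lemma~\ref{lem:load}, we get
\[
\E|T\setminus S|=O(k\log^4n/d^2),
\]
which is at most $\Delta$ when $C_0$ is large.

\emph{Finally, we count measurements and time.}
The matrix has $2(dw\log n+1+|\Theta|w\log n)=O(kd\log^2n)$ rows. The first stage takes $O(kd\log n)$ steps. Grouping the candidates by bucket takes $O(k)$ steps per map, so the second stage takes $O(m)$ steps. With prefix and suffix sums of intervals inside each bucket, the third takes $O(kd)$ steps. All entries and finite endpoints are $O(\log n)$-bit integer multiples of $1/(dn^{10})$.
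\end{proof}

\section{A lower bound for all sensing matrices}\label{sec:lower}

Throughout this section, $A\in\R^{m\times n}$ is arbitrary and $k\le m\le\min\{n-k,k^2/100\}$. For a sufficiently small constant $c_1>0$, we put
\[
k_0:=\lfloor k/3\rfloor,\qquad d:=m/k_0,\qquad \kappa:=\frac{c_1}{d\log^2m}.
\]

We look for a support with about $k/d$ coordinates, each of which is invisible when its amplitude is below about $1/d$. A typical coordinate dominates only $O(d)$ rows, and we mask those rows by adding other coordinates to the support. The remaining rows are the difficulty. In a dense matrix, an amplitude of $1/d$ flips about $\sqrt k$ signs, so we must show that the other amplitudes could explain these flips. Moreover, the masking coordinates shift the thresholds of all rows, in a way that depends on the coordinate being hidden. We therefore isolate a property of the matrix alone that hides a coordinate under every such shift.

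\subsection{Exposing sets}

Fix a set $P$ of $k_0$ columns, and let $\cR\subseteq[m]$ be the set of rows that are nonzero on $P$. With $\eta:=1/(100m)$, define
\[
a_\rho:=\bigl(A^\rho_P/\|A^\rho_P\|,\ \eta e_\rho\bigr)\in\R^P\times\R^{\cR}\qquad(\rho\in\cR).
\]
The private coordinate of each row makes these vectors linearly independent. For $R\subseteq\cR$, let $\mathcal V_R$ be the span of $\{a_\rho:\rho\in R\}$, and let $\Pi_R$ be the orthogonal projection onto it. For $i\in P$, let $\lambda_i(R):=\|\Pi_Re_i\|^2$. This quantity is increasing in $R$, and taking a trace gives
\begin{equation}\label{eq:trace}
\sum_{i\in P}\lambda_i(R)\le|R|.
\end{equation}

\begin{definition}\label{def:quiet}
A set $R$ \emph{exposes} $i$ if $\lambda_i(R)>1/2$. Let $D_i$ be the set of rows $\rho$ such that $\{\rho\}$ exposes $i$. The index $i$ is \emph{leaky} if there is a distribution $\mu$ on inclusion-minimal exposing sets $R$ of size at least $2$ such that
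\begin{equation}\label{eq:spread}
\mu(R\supseteq I)\le\kappa^{|I|}\quad\text{for every $I$ that does not expose $i$.}
\end{equation}
It is \emph{quiet in $P$} if it is not leaky and $|D_i|\le4d$.
\end{definition}

Exposing sets play the role of decoding sets in a locally decodable code. To show that most indices are quiet, we sample rows at random, following Katz and Trevisan~\cite{KT00}. We use two published results.
\begin{itemize}
\item \emph{Spread measures}~\cite[Theorems~1.1 and~1.6]{FKNP21}. There is a constant $K$ with the following property. Let $\mu$ be a distribution on subsets $R$ of $[m]$ with $\mu(R\supseteq I)\le s^{|I|}$ for all $I$, and let $Ks\log m\le p\le1$. A random set that keeps each element independently with probability $p$ contains a set in the support of $\mu$ with probability at least $1/2$.
\item \emph{Matrix Gaussian series}~\cite[Theorem~4.1.1]{Tro15}. If $H_i$ are real antisymmetric $M\times M$ matrices and $g_i$ are independent standard Gaussians, then $\E\|\sum_ig_iH_i\|\le\bigl(2\ln(2M)\,\|\sum_iH_i^{\top}H_i\|\bigr)^{1/2}$.
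\end{itemize}

Condition~\eqref{eq:spread} is weaker than spreadness, since it omits the exposing sets themselves. For small sets this matters, and we handle their last two rows by the next lemma. It is a variant of the two-query bounds for approximate locally decodable codes of Bri\"et, Dvir, Hu and Saraf~\cite{BDHS14}, and the use of a matrix inequality comes from that literature.

\begin{lemma}\label{lem:pairs}
For $Q\subseteq\cR$, let $\nu_i(Q)$ be the largest number of disjoint pairs $\{\rho,\rho'\}\subseteq\cR$ such that $Q\cup\{\rho,\rho'\}$ exposes $i$. Then
\[
\sum_{i:\ \lambda_i(Q)\le1/4}\nu_i(Q)=O(m\log^2m).
\]
\end{lemma}
\begin{proof}
For $\rho\notin Q$, let $u_\rho$ be the unit vector in the direction of $a_\rho-\Pi_Qa_\rho$. For $\rho\in Q$, let $u_\rho=0$. For each $i$ in the sum, fix $\nu_i(Q)$ disjoint pairs.

For such a pair, the projection of $e_i$ onto the span of $u_\rho,u_{\rho'}$ has squared norm greater than $1/4$. If both vectors are nonzero, then $u_\rho+u_{\rho'}$ and $u_\rho-u_{\rho'}$ form an orthogonal basis of this span. In every case, some $v=\pm u_\rho\pm u_{\rho'}$ satisfies $v_i\ge\|v\|/\sqrt8$. Also $\eta/2\le\|v\|\le2$, where the lower bound comes from the private coordinate of a row of the pair outside $Q$.

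Regard the vectors $\pm u_\rho$ as at most $2m$ labeled points $z_\alpha$. Write $v=z_\alpha-z_\beta$, and record an edge $(\alpha,\beta)$ of color $i$. We obtain a multigraph in which each color class is a matching. Divide the edges into $O(\log m)$ groups with $r\le\|v\|\le2r$. It suffices to show that a nonempty group has $N=O(m\log m)$ edges.

Repeatedly delete vertices of degree less than $N/(2m)$ in this group. Some $N'\ge1$ edges remain, and all remaining degrees $d_\alpha$ are at least $N/(2m)$. Let $H_i$ be the antisymmetric matrix with entry $(d_\alpha d_\beta)^{-1/2}$ at each remaining edge $(\alpha,\beta)$ of color $i$. Then $\sum_iH_i^\top H_i$ is diagonal, with entries at most $2m/N$.

Let $g$ be a standard Gaussian vector in $\R^P\times\R^\cR$, and put $f_\alpha:=\sqrt{d_\alpha}\exp(\sqrt{-1}\,\langle z_\alpha,g\rangle/r)$. Then $\|f\|^2=2N'$ and
\[
f^*H_if=-2\sqrt{-1}\sum_{\text{edges of color }i}\sin(\langle v,g\rangle/r).
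\]
For each such edge, Gaussian integration by parts gives
\[
\E\bigl[g_i\sin(\langle v,g\rangle/r)\bigr]=\frac{v_i}{r}\,e^{-\|v\|^2/(2r^2)}\ge\frac{e^{-2}}{\sqrt8}.
\]
Therefore
\[
2N'\frac{e^{-2}}{\sqrt8}\le\E\Bigl|f^*\Bigl(\sum_ig_iH_i\Bigr)f\Bigr|\le2N'\,\E\Bigl\|\sum_ig_iH_i\Bigr\|\le2N'\sqrt{\frac{4m\ln(4m)}{N}},
\]
so $N=O(m\log m)$.
\end{proof}

\begin{lemma}\label{lem:quiet}
At least half of the indices of $P$ are quiet in $P$.
\end{lemma}
\begin{proof}
The sets $D_i$ are disjoint by~\eqref{eq:trace}, so at most $k_0/4$ indices have $|D_i|>4d$.

Let $Q$ keep each row of $\cR$ independently with probability $p:=1/(256d)$, and let $G_i$ be the event $\lambda_i(Q)\le1/4$. By~\eqref{eq:trace}, $\sum_i\Pr(G_i^c)\le4pm=k_0/64$. Thus all but $k_0/8$ indices have $\Pr(G_i^c)\le1/8$. It remains to show that at most $k_0/8$ of these are leaky. Let $i$ be such a leaky index, with distribution $\mu$, and put $q:=\lceil\log(1/\kappa)\rceil$. For small $c_1$, we have $2K\kappa\log m\le p$ and $(1+2\kappa/p)^q\le2$.

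\emph{Large sets.}
Suppose $\mu(|R|>q)\ge1/2$, and let $\mu'$ be $\mu$ conditioned on this event. If $I$ does not expose $i$, then $\mu'(R\supseteq I)\le(2\kappa)^{|I|}$. If $I$ exposes $i$ and $\mu'(R\supseteq I)>0$, then $I$ is itself a minimal exposing set of size greater than $q$. Applying~\eqref{eq:spread} to $I$ with one row removed gives
\[
\mu'(R\supseteq I)\le2\kappa^{|I|-1}\le2^{q+1}\kappa^{|I|}\le(2\kappa)^{|I|}.
\]
By the theorem on spread measures, $Q$ exposes $i$ with probability at least $1/2$. This contradicts $\Pr(G_i^c)\le1/8$.

\emph{Small sets.}
Hence $\mu(|R|\le q)>1/2$. Now let $\mu'$ be $\mu$ conditioned on $|R|\le q$. It satisfies~\eqref{eq:spread} with $2\kappa$ in place of $\kappa$. Split each $R$ into the pair $e(R)$ of its last two rows and the rest $R^\circ$. Define
\[
Z:=\sum_{R:\ R^\circ\subseteq Q}\mu'(R)\,p^{-|R^\circ|},
\]
and let $Z_\rho$ be the same sum restricted to $\rho\in e(R)$. Then $\E Z=1$. With $R,\tilde R$ independent samples from $\mu'$,
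\[
\E Z^2=\E\,p^{-|R^\circ\cap\tilde R^\circ|}\le\E_R\sum_{I\subseteq R^\circ}p^{-|I|}\mu'(\tilde R\supseteq I)\le(1+2\kappa/p)^q\le2 .
\]
For $I\subseteq R^\circ$ and $\rho\in e(R)$, the set $I\cup\{\rho\}$ is a proper subset of $R$, so it does not expose $i$. In the same way,
\[
\E\sum_\rho Z_\rho^2\le\E_R\sum_{\rho\in e(R)}\sum_{I\subseteq R^\circ}p^{-|I|}(2\kappa)^{|I|+1}\le8\kappa .
\]
If $R^\circ\subseteq Q$, then $Q\cup e(R)$ exposes $i$. So $e(R)$ meets the $2\nu_i(Q)$ rows of a largest family of disjoint pairs, and $Z\le(2\nu_i(Q)\sum_\rho Z_\rho^2)^{1/2}$. By Cauchy--Schwarz,
\[
\frac12\le1-\sqrt{\E Z^2\cdot\Pr(G_i^c)}\le\E[Z\one_{G_i}]\le\sqrt{16\kappa\,\E[\nu_i(Q)\one_{G_i}]}.
\]
Thus $\E[\nu_i(Q)\one_{G_i}]\ge1/(64\kappa)$. By Lemma~\ref{lem:pairs}, the number of such $i$ is $O(\kappa m\log^2m)=O(c_1k_0)$. This is at most $k_0/8$ for small $c_1$.
\end{proof}

\subsection{Hiding a small amplitude}

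We now show that a quiet coordinate cannot be detected at small amplitudes. Put
\[
\tau:=\frac\kappa{80},\qquad L:=\sqrt{2\ln(200m)},\qquad \sigma:=\frac{\tau}{4(L+1)},\qquad t:=\frac\sigma{50}=\Theta\Bigl(\frac1{d\log^{5/2}m}\Bigr).
\]

\begin{lemma}\label{lem:hide}
Let $i$ be quiet in $P$, and let $x$ be standard Gaussian on $P\setminus\{i\}$. Let $h\in\R^m$ be an independent Gaussian vector, with any mean and covariance, such that $\mathrm{Var}(h_\rho)\ge A_{\rho i}^2$ for all $\rho\in D_i$. Put
\[
Y_s:=\sgn\bigl(A_{P\setminus\{i\}}x+sA_i+h\bigr).
\]
If $|s|\le t$, the laws of $Y_s$ and $Y_0$ have total variation distance at most $1/10$.
\end{lemma}

\begin{proof}
\emph{First, we normalize the rows.}
The signs of rows outside $\cR$ depend only on $h$, which will be shared in our coupling. Scale each row in $\cR$, together with $h_\rho$, to have norm $1$ on $P$. The value of row $\rho$ is then Gaussian. Its variance is at least $1$ if $\rho\in D_i$, and at least $(1-\eta^2)/2$ otherwise. Add independent $\mathcal N(0,\eta^2)$ noise to each value. This changes a given sign with probability at most $\eta$, so it moves each of the two laws by at most $1/100$. We work with the noisy values from now on.

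For a vector $v\in\R^P\times\R^\cR$, let $\bar v$ be $v$ with coordinate $i$ deleted. The value of row $\rho$ is $U_\rho+s(a_\rho)_i$, where
\[
U_\rho:=\langle\bar a_\rho,X\rangle+h_\rho
\]
and $X$ is standard Gaussian. The vectors $\bar a_\rho$ are linearly independent. If $R$ does not expose $i$, then
\begin{equation}\label{eq:flat}
|v_i|\le\|\bar v\|\quad\text{and}\quad\|v\|\le\sqrt2\,\|\bar v\|\qquad\text{for all }v\in\mathcal V_R,
\end{equation}
since $v_i=\langle v,\Pi_Re_i\rangle$. For $\rho\notin R$, define the \emph{residual} of $\rho$ over $R$ as the unique $v\in a_\rho+\mathcal V_R$ such that $\bar v$ is orthogonal to $\bar a_\pi$ for all $\pi\in R$. If $R$ does not expose $i$, the residual satisfies
\begin{equation}\label{eq:resid}
\dist(a_\rho,\mathcal V_R)\le\|v\|\le2\,\dist(a_\rho,\mathcal V_R).
\end{equation}
To see the upper bound, write $v=v^*+u$ with $u\in\mathcal V_R$ and $v^*\perp\mathcal V_R$. Since $\bar v\perp\bar u$, we have $\|\bar u\|\le\|\bar v-\bar u\|\le\|v^*\|$. By~\eqref{eq:flat}, $\|v\|^2=\|v^*\|^2+\|u\|^2\le3\|v^*\|^2$.

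\emph{Next, we show that rows near their thresholds rarely expose $i$.}
Write $R_{<\rho}:=\{\pi\in R:\pi<\rho\}$. Call $R$ \emph{critical} if
\[
|U_\rho|\le\tau\,\dist(a_\rho,\mathcal V_{R_{<\rho}})\qquad\text{for every }\rho\in R .
\]
Removing rows only increases these distances, so subsets of critical sets are critical.

Suppose $I$ does not expose $i$. Let $\rho\in I$, and let $v$ be its residual over $I_{<\rho}$. Given $h$ and the values $U_\pi$ for $\pi\in I_{<\rho}$, the variable $U_\rho$ is Gaussian with standard deviation $\|\bar v\|$. Since $v\in\mathcal V_I$, \eqref{eq:flat} gives $\dist(a_\rho,\mathcal V_{I_{<\rho}})\le\sqrt2\|\bar v\|$. The condition at $\rho$ thus has conditional probability at most $2\tau$, and
\begin{equation}\label{eq:critical}
\Pr(I\text{ is critical})\le(2\tau)^{|I|}.
\end{equation}

Consider the event that some minimal exposing set of size at least $2$ is critical. Suppose it has probability greater than $1/40$. Condition on it, and select the first such set in a fixed order. By~\eqref{eq:critical}, the selected set contains a given nonempty nonexposing $I$ with probability at most $40(2\tau)^{|I|}\le\kappa^{|I|}$. Then $i$ is leaky, a contradiction. Also, a singleton from $D_i$ is critical with probability at most $2\tau$, and $2\tau|D_i|\le8d\tau\le1/40$. Hence
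\begin{equation}\label{eq:noexpose}
\Pr(\text{some critical set exposes }i)\le1/20 .
\end{equation}

\emph{Finally, we compute the signs from data that reveal little about $s$.}
Write $X=X'+\sigma X''$, where $X'$ and $X''$ are independent Gaussian vectors with covariances $(1-\sigma^2)\mathrm{Id}$ and $\mathrm{Id}$. Let $\zeta:=s/\sigma$, so that $|\zeta|\le1/50$. Let $z$ be $X''$ with $\zeta$ inserted as coordinate $i$. The value of row $\rho$ is
\[
\langle\bar a_\rho,X'\rangle+h_\rho+\sigma\langle a_\rho,z\rangle .
\]
Consider a procedure that is given $X'$ and $h$, and may query the numbers $\langle a_\rho,z\rangle$. It scans $\cR$ in increasing order and maintains the set $R$ of queried rows, which never exposes $i$. At row $\rho$, let $v^\rho$ be the residual over $R$. The value of the row is $\hat U_\rho+\sigma\langle v^\rho,z\rangle$, where $\hat U_\rho$ is known from $X'$, $h$ and the earlier answers. The procedure acts as follows.
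\begin{itemize}
\item If $|\hat U_\rho|>\sigma(L+1)\|v^\rho\|$, it outputs $\sgn(\hat U_\rho)$.
\item Otherwise, if $R\cup\{\rho\}$ exposes $i$, it aborts.
\item Otherwise it queries row $\rho$, adds $\rho$ to $R$, and outputs the true sign.
\end{itemize}
The \emph{transcript} consists of $X'$, $h$ and the answers. Given the transcript so far, the component of $X''$ orthogonal to the queried $\bar a_\pi$ is still standard Gaussian. So, conditionally,
\begin{equation}\label{eq:innov}
\langle v^\rho,z\rangle\sim\mathcal N\bigl(\zeta v^\rho_i,\ \|\bar v^\rho\|^2\bigr).
\end{equation}

Say that a \emph{slip} occurs if $|\langle v^\rho,z\rangle|>(L+1)\|v^\rho\|$ for some scanned row. By~\eqref{eq:innov}, this has probability at most $2me^{-L^2/2}=1/100$. Without a slip, every sign that is output is correct. If $s=0$ and there is no slip, then by~\eqref{eq:resid} every row that is queried or causes an abort satisfies
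\[
|U_\rho|\le2\sigma(L+1)\|v^\rho\|\le\tau\,\dist(a_\rho,\mathcal V_R).
\]
An abort therefore exhibits a critical exposing set. By~\eqref{eq:noexpose}, an abort without a slip has probability at most $1/20$ when $s=0$.

For the final set $R$, put $J:=\sum_{\rho\in R}(v_i^\rho)^2/\|\bar v^\rho\|^2$. The vectors $\bar v^\rho$ with $\rho\in R$ are orthogonal. Hence $v:=\sum_{\rho\in R}v_i^\rho v^\rho/\|\bar v^\rho\|^2$ lies in $\mathcal V_R$ and has $v_i=\|\bar v\|^2=J$. By~\eqref{eq:flat}, $J\le1$. By~\eqref{eq:innov} and the chain rule, the Kullback--Leibler divergence between the transcripts under $s$ and under $0$ is $\zeta^2\E J/2\le\zeta^2/2$ nats. By Pinsker's inequality, we can couple the two runs so that their transcripts differ with probability at most $|\zeta|/2\le1/100$.

If the transcripts agree, neither run slips, and the run with $s=0$ does not abort, then all signs agree. Including the added noise, the total variation distance is at most $\frac2{100}+\frac1{100}+\frac2{100}+\frac1{20}=\frac1{10}$.
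\end{proof}

\subsection{The lower bound: exact and approximate support recovery}

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that the following holds. Let $k\le m\le\min\{n-k,k^2/100\}$, and put
\[
\Delta^*:=\frac{c\,k^3}{m^2\log^{5/2}k}.
\]
For Gaussian signals, every scheme with $m$ measurements has expected error at least $\Delta^*$. Its failure probability is either greater than $1/2$ or at least $\Delta^*$.
\end{theorem}

\begin{proof}
\emph{First, we construct the hard supports.}
For each row $\rho$, choose a column $j(\rho)$ maximizing $|A_{\rho j}|$. Let $W$ be the set of columns that are never chosen, so that $|W|\ge n-m\ge3k_0$. Take a uniform $k_0$-subset $P$ of $W$ and a uniform $i\in P$. By Lemma~\ref{lem:quiet}, $i$ is quiet in $P$ with probability at least $1/2$. Conditioning on $P\setminus\{i\}$, we find a set $P_0\subseteq W$ of size $k_0-1$ such that at least $k_0$ indices $i\in W\setminus P_0$ are quiet in $P_0\cup\{i\}$.

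Let $V$ consist of $\ell:=\lfloor k_0/(4d)\rfloor\ge1$ of these indices. With $D_i$ taken in $P_0\cup\{i\}$, put
\[
B:=\{j(\rho):\rho\in D_i,\ i\in V\}.
\]
Then $B$ is disjoint from $W$, and $|B|\le4d\ell\le k_0$. So every set $T=P_0\cup B\cup V'$ with $V'\subseteq V$ has size at most $k$.

Fix such a $T$ and $i\in V'$. Let $h$ be the contribution of the coordinates in $B\cup(V'\setminus\{i\})$ to $Ax$. For $\rho\in D_i$, we have $\mathrm{Var}(h_\rho)\ge A_{\rho,j(\rho)}^2\ge A_{\rho i}^2$. Lemma~\ref{lem:hide} applies, and $\Pr(|x_i|\le t)\ge t/3$. Hence every event $E$ concerning the output satisfies
\begin{equation}\label{eq:transfer}
\Pr\nolimits_T(E)\ge\frac t3\Bigl(\Pr\nolimits_{T\setminus\{i\}}(E)-\frac1{10}\Bigr).
\end{equation}

\emph{Next, we bound the failure probability.}
Suppose it is $\delta\le1/2$, and take $V'=V$. The events $S=T\setminus\{i\}$ for $i\in V$ are disjoint, and each is a failure on $T$. By~\eqref{eq:transfer},
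\[
\delta\ge\frac{\ell t}3\Bigl(\frac9{10}-\delta\Bigr)\ge\frac{2\ell t}{15}.
\]

\emph{Finally, we bound the expected error.}
For $i\in V'$, let $\alpha:=\Pr_{T\setminus\{i\}}(i\in S)$. By~\eqref{eq:transfer},
\[
\Pr\nolimits_T(i\notin S)+\Pr\nolimits_{T\setminus\{i\}}(i\in S)\ge\frac t3\Bigl(\frac9{10}-\alpha\Bigr)+\alpha\ge\frac{3t}{10}.
\]
As in Assouad's method, let $V'$ be a uniform subset of $V$. Each $i\in V$ is then misclassified with probability at least $3t/20$. So some $T$ has expected error at least $3\ell t/20$.

Since $\ell=\Omega(k^2/m)$ and $t=\Omega(k/(m\log^{5/2}k))$, both claims follow.
\end{proof}

A matrix with fewer than $k$ rows can be padded with zero rows. Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore determine the dependence on the failure probability as well.

\begin{corollary}
For $n\ge k^2$ and $0<\delta\le1/2$, the least number of measurements that recovers every support of size at most $k$ from Gaussian amplitudes with failure probability at most $\delta$ is
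\[
\widetilde\Theta\bigl(\min\{k^{3/2}\delta^{-1/2},\ k^2\}\bigr).
\]
\end{corollary}

\begin{remark}
The vector $h$ in Lemma~\ref{lem:hide} may have any mean. Theorem~\ref{thm:lower} thus also holds for measurements $\sgn(Ax-\theta)$ with any fixed $\theta\in\R^m$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We studied one-bit support recovery with a worst-case support and random amplitudes. Exact recovery takes $\widetilde\Theta(k^{3/2})$ measurements, and an expected error of $\epsilon k$ takes $\widetilde\Theta(k/\sqrt\epsilon)$ in the range of Table~\ref{tab:comparison}. The corresponding bounds for arbitrary amplitudes are $\widetilde\Theta(k^2)$ and $\widetilde\Theta(k/\epsilon)$. Both improvements come with decoding time linear in the number of measurements. The reduction from signs to zero tests, which is nearly lossless in the settings of~\cite{LM25}, costs a factor of about $\sqrt k$ for exact recovery here.

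Several questions remain. Our bounds differ by logarithmic factors, which we have not optimized, and the hash family is not explicit. The lower bound is proved only for Gaussian amplitudes. The scheme relies on centered amplitudes to produce near-cancellations, and we do not know the answer when an adversary also chooses the means. It would also be interesting to learn how much noise before quantization the $k^{3/2}$ bound can tolerate.

\end{document}
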